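\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}_F}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\fd}{f_\delta}
\newcommand{\xout}{\x_{\mathrm{out}}}
\newcommand{\ket}[1]{|#1\rangle}

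\title{A Short Proof of the Quantum Speedup for\\ Non-smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Guan, He and Lui showed that $\tO(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ quantum queries to stochastic function values suffice to find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function on $\R^d$. We give a short proof of this theorem. We run normalized gradient descent on the smoothed objective and write each gradient as a sum of logarithmically many differences, following the binary expansion of the iteration number. The error is then controlled by the triangle inequality, and the cost by counting integers according to their lowest nonzero bit. The proof needs no unbiased estimator, variance bound or potential function. It also gives the stronger bound $\tO(d^{3/2}\delta^{-1}\epsilon^{-2})$.
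\end{abstract}

\section{Introduction}
We consider the stochastic problem
\begin{equation}\label{eq:obj}
\min_{\x\in\R^d}\ f(\x),\qquad f(\x)\triangleq\E_\xi[F(\x;\xi)],
\end{equation}
in which every $F(\cdot;\xi)$ is $L$-Lipschitz, and neither convexity nor smoothness is assumed. Since the work of Zhang et al.~\cite{zhang}, the usual goal for this class has been a $(\delta,\epsilon)$-Goldstein stationary point (Section~\ref{sec:nsnc}).

With classical stochastic gradients, the optimal rate is $\delta^{-1}\epsilon^{-3}$, as shown by Cutkosky et al.~\cite{cutkosky}. With classical function values, Lin et al.~\cite{lin} obtained $\cO(d^{3/2}\delta^{-1}\epsilon^{-4})$ queries through randomized smoothing. Chen, Xu and Luo~\cite{chenxu} saved a factor $\epsilon^{-1}$, and Kornowski and Shamir~\cite{kornowski} a further factor $\sqrt d$.

Quantum queries allow a better dependence on $\epsilon$. Cornelissen et al.~\cite{chj} constructed a quantum estimator for the mean of a random vector whose cost is linear in the inverse accuracy. Sidford and Zhang~\cite{sidford} made it unbiased and applied it to stochastic optimization. For problem~\eqref{eq:obj}, the main theorem of Liu, Guan, He and Lui~\cite[Theorem~4.3]{liu} gives a method, QGFM+, with expected query complexity
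\begin{equation}\label{eq:old}
\tO\left(d^{3/2}\left(\frac{L^{7/3}}{\epsilon^{7/3}}+\frac{L^{4/3}\Delta}{\delta\epsilon^{7/3}}\right)\right),\qquad \Delta\triangleq f(\x_0)-\inf f .
\end{equation}
Theirs is the only proof of~\eqref{eq:old} that we know. Each gradient estimate in QGFM+ is a long sum of estimated differences, so the errors have to cancel. The proof therefore uses the multilevel Monte Carlo debiasing of~\cite{sidford}. It also uses a variance bound that comes from concentration on the sphere~\cite{lin,chenxu}, variance levels adapted to the step length, and the random restarts and potential function of PAGE~\cite{page}. This suggests a question.

\medskip
\textit{Can the bound~\eqref{eq:old} be proved without any cancellation between the estimation errors?}
\medskip

\begin{table}[t]
\centering
\caption{Function value queries needed for a $(\delta,\epsilon)$-Goldstein stationary point, with $L$ and $\Delta$ fixed.}\label{tbl}
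\smallskip
\begin{tabular}{llll}
\toprule
\bf Method & \bf Oracle & \bf Query Complexity & \bf Reference\\
\midrule
GFM & classical & $\cO(d^{3/2}\delta^{-1}\epsilon^{-4})$ & \cite{lin}\\
GFM+ & classical & $\cO(d^{3/2}\delta^{-1}\epsilon^{-3})$ & \cite{chenxu}\\
Kornowski--Shamir & classical & $\cO(d\delta^{-1}\epsilon^{-3})$ & \cite{kornowski}\\
QGFM+ & quantum & $\tO(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ & \cite{liu}\\
Algorithm~\ref{alg} & quantum & $\tO(d^{3/2}\delta^{-1}\epsilon^{-2})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

It can, by making the sums short. Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm]
\item We prove~\eqref{eq:old} under the same assumption, with the same oracles and the same guarantee on the output. Beyond standard real analysis, the proof quotes one result, the estimator of~\cite{chj} for \emph{bounded} random vectors. This is the basic subroutine inside the estimator quoted in~\cite{liu}. None of the other ingredients listed above is used.
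\item The same proof saves a factor $(L/\epsilon)^{1/3}$ in~\eqref{eq:old}, and its query bound holds on every run. See Theorem~\ref{thm:main} and Table~\ref{tbl}.
\end{itemize}

The descent scheme itself is known in classical optimization. Normalized steps with estimated gradient differences come from SPIDER~\cite{spider}. Arora et al.~\cite{arora}, building on Asi et al.~\cite{asi}, arranged the differences in a binary tree to limit the noise added for privacy. Our loop is essentially the gradient part of the algorithm of Q.~Chen et al.~\cite{qchen}, which indexes the tree as in Fenwick's data structure~\cite{fenwick}. In the quantum setting, Luo et al.~\cite{luo} use normalized steps with biased estimates of the full gradient. What we add is the observation that, with quantum mean estimation, every level of the tree costs the same, and that this alone gives the theorem.

The proofs are in Appendices~\ref{app:smooth}--\ref{app:main}. Since~\cite{liu} states~\eqref{eq:old} for one particular iteration, Appendix~\ref{app:qgfm} also checks that form of the statement. Nothing else depends on that appendix.

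\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm. The vectors $\vu$ and $\w$ are uniform on the unit ball and the unit sphere of $\R^d$, respectively, and are independent of $\xi$. The notation $\tO$ hides factors polylogarithmic in its argument and in the inverse failure probability.

\subsection{Preliminaries for Quantum Computing Model}
We use the model of~\cite{liu}. An algorithm may apply the stochastic function value oracle
\[
\U:\ \ket{\x}\ket{\xi}\ket{c}\longmapsto\ket{\x}\ket{\xi}\ket{c+F(\x;\xi)},
\]
a sampling oracle that prepares $\sum_{\w,\xi}\sqrt{\Pr[\w,\xi]}\,\ket{\w,\xi}$, and their inverses. Only uses of $\U^{\pm1}$ are counted. Registers are long enough that arithmetic is treated as exact.

\begin{theorem}[{Cornelissen, Hamoudi and Jerbi~\cite[Theorem~3.3]{chj}}]\label{thm:qme}
Let $X$ be a random vector in $\R^d$, defined on a finite probability space, with $\|X\|\le B$. Given $B$, $\alpha\in(0,B]$ and $\rho\in(0,1)$, a quantum algorithm returns $\hat\mu$ such that $\|\hat\mu-\E X\|\le\alpha$ with probability at least $1-\rho$. It makes $\tO(\sqrt d\,B/\alpha)$ calls to the unitaries $\ket0\mapsto\sum_\omega\sqrt{\Pr[\omega]}\ket\omega$ and $\ket\omega\ket0\mapsto\ket\omega\ket{X(\omega)}$ and their inverses.
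\end{theorem}
In~\cite{chj} this is stated for $\|X\|\le1$, with $\ell_\infty$ error $\log(d/\rho)/n$ after $\tO(n)$ calls. The form above is that statement for $X/B$ and $n=\lceil\sqrt d\,(B/\alpha)\log(d/\rho)\rceil$.

\subsection{Preliminaries for Non-convex Non-smooth Optimization}\label{sec:nsnc}
\begin{assumption}\label{ass}
Every $F(\cdot;\xi)$ is $L$-Lipschitz on $\R^d$, and $f^*\triangleq\inf f>-\infty$.
\end{assumption}

\begin{definition}
The Clarke sub-differential $\partial f(\x)$ is the convex hull of all limits of $\nabla f(\x_k)$ along points of differentiability $\x_k\to\x$. Let $\partial_\delta f(\x)\triangleq\mathrm{conv}\bigcup_{\|\y-\x\|\le\delta}\partial f(\y)$. A point $\x$ is $(\delta,\epsilon)$-Goldstein stationary if $\mathrm{dist}(0,\partial_\delta f(\x))\le\epsilon$.
\end{definition}

Every point qualifies when $\epsilon>L$, so we assume $0<\epsilon\le L$. As in~\cite{liu}, the number of iterations is set using $\Delta$, and any upper bound on $\Delta$ can take its place. Define the smoothed surrogate and its smoothness constant by
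\[
\fd(\x)\triangleq\E[f(\x+\delta\vu)],\qquad M\triangleq\sqrt d\,L/\delta .
\]
The following facts are known~\cite{flaxman,yousefian,lin}. We prove them in Appendix~\ref{app:smooth}.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, $\fd$ is continuously differentiable, and:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $f^*\le\fd(\x)\le f(\x)+\delta L$;
\item $\nabla\fd(\x)=\frac d\delta\,\E[f(\x+\delta\w)\,\w]$;
\item $\nabla\fd(\x)\in\partial_\delta f(\x)$ and $\|\nabla\fd(\x)\|\le L$;
\item $\nabla\fd$ is $M$-Lipschitz.
\end{enumerate}
\end{proposition}
By (iii), it suffices to find $\x$ with $\|\nabla\fd(\x)\|\le\epsilon$. The precise guarantee that accompanies~\eqref{eq:old} in~\cite{liu} is $\E\|\nabla\fd(\xout)\|^2\le\epsilon^2$.

\section{Zeroth-order Quantum Estimators}
By Proposition~\ref{prop}(ii), gradients of $\fd$ and their differences are means of bounded random vectors, each computed from two function values. Theorem~\ref{thm:qme} then gives the following estimators, which may be biased.

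\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass}, each vector below can be estimated to Euclidean error $\alpha$, with failure probability at most $\rho$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\nabla\fd(\x)$, using $\tO(d^{3/2}L/\alpha)$ queries, if $\alpha\le L$;
\item $\nabla\fd(\x)-\nabla\fd(\y)$, using $\tO(dMr/\alpha)$ queries, if $\|\x-\y\|\le r$ and $\alpha\le Mr$.
\end{enumerate}
\end{lemma}

\section{A Quantum Algorithm for Finding a Goldstein Stationary Point}
For an integer $t\ge1$, let $b(t)$ be the largest power of two that divides $t$. Subtracting $b(t)$ from $t$ clears its lowest nonzero bit. Algorithm~\ref{alg} obtains the gradient estimate at time $t$ from the stored estimate at time $t-b(t)$. For example, $\g_{13}$ is built along the chain $0\to8\to12\to13$.

\begin{algorithm}[ht]
\caption{Dyadic Quantum Gradient-Free Method}\label{alg}
\begin{algorithmic}[1]
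\STATE Let $\g_0$ be the estimate of $\nabla\fd(\x_0)$ from Lemma~\ref{lem:est}(a).
\FOR{$t=0,1,\dots,T-1$}
\IF{$t\ge1$}
\STATE Let $\vh_t$ be the estimate of $\nabla\fd(\x_t)-\nabla\fd(\x_{t-b(t)})$ from Lemma~\ref{lem:est}(b), with $r=\eta\,b(t)$.
\STATE $\g_t=\g_{t-b(t)}+\vh_t$
\ENDIF
\STATE \textbf{if} $\|\g_t\|\le\epsilon/2$ \textbf{then return} $\x_t$
\STATE $\x_{t+1}=\x_t-\eta\,\g_t/\|\g_t\|$
\ENDFOR
\STATE \textbf{return} $\x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\beta\in(0,1)$. Let $T=2^K$ be the least power of two with $T\ge32M(\Delta+\delta L)/\epsilon^2$. Run Algorithm~\ref{alg} with the following step length, and with the following accuracy and failure probability for every estimate:
\[
\eta=\frac{\epsilon}{4M},\qquad\alpha=\frac{\epsilon}{4(K+1)},\qquad\rho=\frac\beta T .
\]
On every run, the number of queries to $\U$ is
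\begin{equation}\label{eq:new}
\tO\left(d^{3/2}\left(\frac{L^2}{\epsilon^2}+\frac{L\Delta}{\delta\epsilon^2}\right)\right).
\end{equation}
With probability at least $1-\beta$, the output satisfies $\|\nabla\fd(\xout)\|\le3\epsilon/4$, and so is a $(\delta,\epsilon)$-Goldstein stationary point of $f$. For $\beta=\epsilon^2/(4L^2)$, it also satisfies $\E\|\nabla\fd(\xout)\|^2\le\epsilon^2$.
\end{theorem}

\begin{remark}
The expression in~\eqref{eq:old} equals the one in~\eqref{eq:new} multiplied by $(L/\epsilon)^{1/3}\ge1$. Hence Theorem~\ref{thm:main} gives the query complexity of~\cite[Theorem~4.3]{liu}, including its dependence on $d$, $L$, $\Delta$ and $\delta$.
\end{remark}

\begin{remark}
A difference across $2^k$ steps is needed once in every $2^{k+1}$ iterations. Its quantum cost is proportional to $2^k$, whereas averaging classical samples with the same norm bound has cost proportional to $4^k$. The quantum cost per iteration is therefore the same for every $k$. This is why the algorithm never restarts and estimates a full gradient only once.
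\end{remark}

\section{Conclusion and Future Work}
The quantum speedup for Goldstein stationarity follows from mean estimation for bounded vectors, the triangle inequality and one descent inequality. We have not proved a lower bound. It would be interesting to know whether the factor $\epsilon^{-2}$ can be improved while the dependence on $d$ stays polynomial, and whether an equally short argument can lower the factor $d^{3/2}$.

\appendix

\section{The Proof of Proposition~\ref{prop}}\label{app:smooth}
\begin{proof}
The function $f$ is $L$-Lipschitz and bounded below by $f^*$, which gives (i). By Rademacher's theorem and dominated convergence, the partial derivatives of $\fd$ can be taken inside the expectation. A ball of radius $\delta$ has area-to-volume ratio $d/\delta$, so the divergence theorem gives
\[
\nabla\fd(\x)=\E[\nabla f(\x+\delta\vu)]=\frac d\delta\,\E[f(\x+\delta\w)\,\w].
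\]
The last expression is continuous in $\x$, so $\fd$ is continuously differentiable and (ii) holds. Almost surely, $\nabla f(\x+\delta\vu)$ has norm at most $L$ and lies in the convex set $\partial_\delta f(\x)\subseteq\R^d$. The same is then true of its mean, which is (iii). Finally, $\E\langle\vv,\w\rangle^2=1/d$ for every unit vector $\vv$. By (ii) and the Cauchy--Schwarz inequality,
\[
\langle\vv,\nabla\fd(\x)-\nabla\fd(\y)\rangle\le\frac{dL}{\delta}\|\x-\y\|\;\E|\langle\vv,\w\rangle|\le M\|\x-\y\|,
\]
which is (iv).
\end{proof}

\section{The Proof of Lemma~\ref{lem:est}}
\begin{proof}
Consider the random vectors
\[
X=\frac d\delta\big(F(\x+\delta\w;\xi)-F(\x;\xi)\big)\w,\qquad
Y=\frac d\delta\big(F(\x+\delta\w;\xi)-F(\y+\delta\w;\xi)\big)\w .
\]
By Proposition~\ref{prop}(ii) and $\E\w=0$, their means are the vectors in (a) and (b). Assumption~\ref{ass} gives $\|X\|\le dL$ and $\|Y\|\le dLr/\delta=\sqrt d\,Mr$. Given $\ket{\w,\xi}$, either vector can be written into a register with four queries: compute the two function values, do the arithmetic, and uncompute the two values. Now apply Theorem~\ref{thm:qme} with $B=dL$ and $B=\sqrt d\,Mr$, respectively.
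\end{proof}

\begin{remark}
To hold $\w$ in a finite register, as $\xi$ is held, round it to a finite $\gamma$-net of the sphere. This preserves the norm bounds and moves $X$ and $Y$ by at most $(2dL+B)\gamma$. Take $\gamma$ so small that this is at most $\alpha/2$, and apply Theorem~\ref{thm:qme} with accuracy $\alpha/2$. The number of queries does not depend on $\gamma$.
\end{remark}

\section{The Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Cost.} Every step has length $\eta$, so $\|\x_t-\x_{t-b(t)}\|\le\eta\,b(t)$ on every run. Since $M\eta/\alpha=K+1$, Lemma~\ref{lem:est}(b) applies, and $\vh_t$ costs $\tO(dK\,b(t))$ queries. For each $k=0,\dots,K-1$, exactly $T/2^{k+1}$ integers $t\in[1,T-1]$ have $b(t)=2^k$. Hence
\[
\sum_{t=1}^{T-1}b(t)=\frac{KT}2 .
\]
Together with $\g_0$, the total is $\tO(dK^2T+Kd^{3/2}L/\epsilon)$ queries. This is~\eqref{eq:new}, because $T\le64M(\Delta+\delta L)/\epsilon^2$, $K=\log_2T$ and $\epsilon\le L$.

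\smallskip\noindent
\textbf{Error.} The algorithm makes at most $T$ estimates. Conditionally on the past, each fails with probability at most $\beta/T$. So with probability at least $1-\beta$ all of them have error at most $\alpha$, and we work on this event. An integer $t<2^K$ has at most $K$ nonzero bits. Thus $\g_t$ is the sum of $\g_0$ and at most $K$ vectors $\vh_s$, and the quantities they estimate telescope to $\nabla\fd(\x_t)$. By the triangle inequality,
\begin{equation}\label{eq:err}
\|\g_t-\nabla\fd(\x_t)\|\le(K+1)\alpha=\epsilon/4 .
\end{equation}

\smallskip\noindent
\textbf{Descent.} If the algorithm takes a step at time $t$, then $\|\g_t\|>\epsilon/2$, so~\eqref{eq:err} gives $\langle\nabla\fd(\x_t),\g_t/\|\g_t\|\rangle>\epsilon/4$. Since $\nabla\fd$ is $M$-Lipschitz,
\[
\fd(\x_{t+1})<\fd(\x_t)-\frac{\eta\epsilon}4+\frac{M\eta^2}2=\fd(\x_t)-\frac{\epsilon^2}{32M}.
\]
Taking $T$ steps would lower $\fd$ by more than $\Delta+\delta L$, contrary to Proposition~\ref{prop}(i). So the algorithm returns some $\x_t$ with $\|\g_t\|\le\epsilon/2$, and~\eqref{eq:err} gives $\|\nabla\fd(\x_t)\|\le3\epsilon/4$. This point is $(\delta,\epsilon)$-Goldstein stationary by Proposition~\ref{prop}(iii).

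Outside the event we still have $\|\nabla\fd(\xout)\|\le L$. Hence $\E\|\nabla\fd(\xout)\|^2\le\frac9{16}\epsilon^2+\beta L^2$, which is at most $\epsilon^2$ for $\beta=\epsilon^2/(4L^2)$.
\end{proof}

\section{The Bound for the Original Iteration QGFM+}\label{app:qgfm}
This appendix is not used above. It checks~\eqref{eq:old} for QGFM+ with exactly the parameters of~\cite[Theorem~4.3]{liu}. The argument condenses that of~\cite{page,liu}, with a geometric sum in place of the potential function.

Let $p=(\epsilon/L)^{2/3}$. QGFM+ iterates $\x_{t+1}=\x_t-\g_t/(2M)$. The vector $\g_0$ is a fresh unbiased estimate of $\nabla\fd(\x_0)$ with variance at most $\epsilon^2/2$. With probability $p$, the vector $\g_{t+1}$ is such an estimate at $\x_{t+1}$. Otherwise it is $\g_t$ plus an unbiased estimate of $\nabla\fd(\x_{t+1})-\nabla\fd(\x_t)$ with variance at most
\[
\epsilon^{2/3}L^{4/3}d\,\|\x_{t+1}-\x_t\|^2/\delta^2=p\|\g_t\|^2/4 .
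\]
The estimates come from~\cite[Theorem~4]{sidford}: for a random vector in $\R^d$ with variance at most $B^2$ and $0<\sigma\le B$, an expected $\tO(\sqrt d\,B/\sigma)$ quantum samples give an unbiased estimate of its mean with variance at most $\sigma^2$. QGFM+ applies this to $G(\x)$ and to $G(\x_{t+1})-G(\x_t)$, where
\[
G(\x)=d\,\phi(\w)\,\w,\qquad\phi(\w)=\frac{F(\x+\delta\w;\xi)-F(\x-\delta\w;\xi)}{2\delta}.
\]
Each sample takes $\cO(1)$ queries, and $\E G(\x)=\nabla\fd(\x)$ by Proposition~\ref{prop}(ii).

\begin{proposition}
Under Assumption~\ref{ass}, run QGFM+ for $T=\lceil8M(\Delta+\delta L)/\epsilon^2\rceil$ steps and choose $\xout$ uniformly from $\x_0,\dots,\x_{T-1}$. Then $\E\|\nabla\fd(\xout)\|^2\le\epsilon^2$, and the expected number of queries is~\eqref{eq:old}.
\end{proposition}

\begin{proof}
Put $a_t=\E\|\g_t-\nabla\fd(\x_t)\|^2-\epsilon^2/2$. Then $a_0\le0$, and unbiasedness gives $a_{t+1}\le(1-p)a_t+\frac p4\E\|\g_t\|^2$. These moments are finite by induction. Unrolling the recursion and using $\sum_{j\ge0}p(1-p)^j=1$, we get $\sum_{t<T}a_t\le\frac14\sum_{t<T}\E\|\g_t\|^2$. By Proposition~\ref{prop}(iv),
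\begin{align*}
4M\big(\fd(\x_t)-\fd(\x_{t+1})\big)&\ge2\langle\nabla\fd(\x_t),\g_t\rangle-\tfrac12\|\g_t\|^2\\
&=\|\nabla\fd(\x_t)\|^2+\tfrac12\|\g_t\|^2-\|\g_t-\nabla\fd(\x_t)\|^2 .
\end{align*}
Taking expectations and summing gives $\sum_{t<T}\E\|\nabla\fd(\x_t)\|^2\le4M(\Delta+\delta L)+T\epsilon^2/2\le T\epsilon^2$.

For the cost, note that $\phi$ is odd and $L$-Lipschitz. For $d\ge2$, the Poincar\'e inequality on the sphere, $\mathrm{Var}(\phi)\le\E\|\nabla\phi\|^2/(d-1)$ with $\nabla$ the spherical gradient~\cite{bgl}, gives $\E\|G(\x)\|^2\le2dL^2$. For $d=1$ this follows from $|\phi|\le L$. A fresh estimate therefore costs $\tO(dL/\epsilon)$. Also $\|G(\x_{t+1})-G(\x_t)\|\le\sqrt d\,\|\g_t\|/2$, so a difference costs $\tO(d/\sqrt p)$, or nothing if $\g_t=0$. Since $pL/\epsilon=1/\sqrt p=(L/\epsilon)^{1/3}$, the expected total is $\tO\big(dL/\epsilon+dT(L/\epsilon)^{1/3}\big)$, which is~\eqref{eq:old}.
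\end{proof}

\end{document}
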